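\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Ghost states and the exact contracting factor of\\ Riemannian gradient descent in Pauli tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian gradient descent (RGD) reconstructs a low rank density matrix quickly when the measured Pauli observables are drawn at random. The algorithm accepts any list of observables, however, and natural lists violate the restricted isometry property. We ask how the list determines the speed of RGD and the points to which it converges. For a state of dimension $d$ and rank $r$ with Haar random eigenvectors, and any list of size $\gtrsim rd\log^4 d$, the answer is given by the biases of the list toward the unitary and antiunitary Pauli symmetries. The contracting factor is asymptotically the largest bias $\beta$. RGD with unit step attains it from the spectral initial point, also under shot noise, if the condition number is below $1/\beta$. Each symmetry also creates a false copy of the state, which we call a ghost, and for pure states we find the exact criterion for a ghost to attract RGD. For example, measure all observables acting on at most $\alpha n$ of $n$ qubits, where $0.19\le\alpha<3/4$. Then RGD recovers a typical pure state with contracting factor $(3-4\alpha)/(3-2\alpha)$. The time-reversed ghost is a second attractor if $n$ is even and $\alpha<1/2$, and it is unstable if $n$ is odd or $\alpha>1/2$.
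\end{abstract}

\section{Introduction}
A density matrix $\rho$ on $n$ qubits has dimension $d=2^n$, but if its rank $r$ is small it has only about $2rd$ real parameters. Compressed sensing shows that it can then be rebuilt from the expectation values of $O(rd\operatorname{polylog}d)$ Pauli observables \cite{Gross,Liu,Flammia}. The convex programs used for this are slow in large dimension, which has led to non-convex methods that keep the iterate at rank $r$ \cite{Kyr}. Hsu, Kuo, Yu, Cai and Hsieh \cite{Hsu} applied the Riemannian gradient descent (RGD) of \cite{Wei} to the problem. They proved that $O(\kappa^2r^2d\log^6d)$ observables give a contracting factor below a universal constant, where $\kappa$ is the condition number of $\rho$.

That proof needs the observables to be drawn uniformly at random, so that the restricted isometry property (RIP) holds. The algorithm itself runs on any list, and there are good reasons to use other lists. Observables that act on few qubits are easier to read out, and algebraically structured ones make each iteration cheaper. For both kinds the RIP fails.

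In this paper we ask what RGD does on a given list. What is its contracting factor, and can it converge to something other than $\rho$? For typical states we answer in terms of explicit sums of signs over the list.

Sec.~\ref{S:overview} summarizes the results, Sec.~\ref{S:technical} the method and Sec.~\ref{S:related} the earlier work. Sec.~\ref{S:prelim} fixes the setting. The main theorems are stated and proved in Sec.~\ref{S:main} and applied to few-body observables in Sec.~\ref{S:example}. Sec.~\ref{S:conclusion} concludes.

\subsection{Overview of the main results}\label{S:overview}
Let $\Omega$ be any set of $m$ non-identity Pauli observables. A \emph{symmetry} is an operator $g=Q$ or $g=Q\mathsf K$, where $Q$ is a Pauli matrix and $\mathsf K$ is complex conjugation. Write $X^g=gXg^{-1}$. Every Pauli observable satisfies $S^g=\chi_g(S)S$ for a sign $\chi_g(S)$. The \emph{biases} of the list are
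\begin{equation}\label{Eq:bias}
b_g=\frac1m\sum_{S\in\Omega}\chi_g(S),\qquad \beta=\max_{g\ne\I}|b_g|.
\end{equation}
For $g\ne\I$ we call $b_g\rho^g$ a \emph{ghost} of $\rho$. If $\beta=1$, some ghost has exactly the same data as $\rho$, and the least squares problem cannot separate the two.

\begin{theorem}(Simplified)
Let $\rho$ have Haar random eigenvectors and bounded $\kappa$, and let $m/(rd\log^4d)\to\infty$. With high probability the following hold.
\begin{enumerate}
\item If $\kappa\beta$ stays below a constant less than one, RGD converges to $\rho$ from the spectral initial point, up to the noise level. Its contracting factor at $\rho$ is $\beta+o(1)$.
\item Let $\rho$ be pure and the data exact, and let $|b_g|$ be bounded away from zero. There is an explicit number $\beta_g$, depending only on the list, with the following property. If $\limsup\beta_g<1$, RGD has an attracting fixed point near $b_g\rho^g$. If $\liminf\beta_g>1$, every fixed point near $b_g\rho^g$ is unstable.
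\end{enumerate}
\end{theorem}

\begin{corollary}(Simplified)
Measure all Pauli observables acting on at most $\alpha n$ qubits, with $0.19\le\alpha<3/4$. RGD recovers a typical pure state with contracting factor $\frac{3-4\alpha}{3-2\alpha}+o(1)$. The time-reversed ghost attracts RGD if $n$ is even and $\alpha<1/2$. It is unstable if $n$ is odd or $\alpha>1/2$.
\end{corollary}

\subsection{Technical Contribution}\label{S:technical}
\begin{itemize}
\item We find a substitute for the RIP. For a typical low rank $X$, the back-projected data are close to $X$ plus its ghosts, and these lie in nearly orthogonal subspaces. The Hessian of the loss is nearly diagonal in the same subspaces. This is the source of the exact constants.
\item The iterates depend on $\rho$, and there is no random sampling to which a leave-one-out argument could be applied. We prove instead that every Lipschitz and Pauli covariant function of the state is typical, and that one RGD step from typical points preserves the Lipschitz constant. Alternating these two facts controls the whole trajectory.
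\item The same induction treats the spectral initial point, the shot noise and the ghosts.
\end{itemize}

\subsection{Related work}\label{S:related}
Sample sizes linear in $r$ have been proved for non-convex methods with Gaussian measurements \cite{SZ,CWX}, and recently for RGD in matrix completion \cite{CLY}. These proofs, like the leave-one-out method \cite{MWCC}, use the randomness of the measurements. Fixing the measurements and randomizing the signal is an old idea in sparse recovery \cite{Tropp08}. Our condition on $\beta$ resembles the spectral gap condition of Bhojanapalli and Jain \cite{BJ} for convex completion from a fixed graph, where order $r^2d$ entries are used.

Spurious local minima in rank one are excluded by a RIP constant below $1/2$, and this is sharp for worst case operators \cite{ZSL}. Our ghosts occur for natural lists and typical states. They are reminiscent of the twin image in phase retrieval \cite{FW}.

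The closest work on few-body data is by Kajisa \cite{Kajisa}. He notes that the RIP fails, observes numerically on four qubits that least squares gets trapped, and proposes a different loss. The uniqueness results for generic pure states in \cite{JL,ZSZ} use marginals on at least half of the qubits, and parameter counting shows that a fraction of about $0.189$ is necessary \cite{LW}. Our subject is the dynamics of RGD, and we do not address uniqueness among all mixed states.

Our probabilistic tools are the Maurey--Pisier inequality \cite{Pisier}, iterated in the spirit of \cite{AW}, and the iterated noncommutative Khintchine inequality \cite{HP,BLNH}.

\section{Preliminary}\label{S:prelim}
\subsection{Notations}
The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\langle X,Y\rangle=\Tr X^\dagger Y$. The letters $C,c$ and the symbol $O(\cdot)$ involve only absolute constants. For Hermitian $X$, let $\Pi_X$ project onto its range. The tangent space projection is $\PP_XY=Y-(\I-\Pi_X)Y(\I-\Pi_X)$. For Hermitian $Y$,
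\begin{gather}
\|\PP_XY\|\le2\|Y\Pi_X\|,\qquad \|\PP_XY\|_F\le\sqrt2\|Y\Pi_X\|_F,\label{Eq:P1}\\
(\PP_X-\PP_{X'})Y=(\Pi_X-\Pi_{X'})Y(\I-\Pi_{X'})+(\I-\Pi_X)Y(\Pi_X-\Pi_{X'}).\label{Eq:P2}
\end{gather}
If the columns of $U$ are an orthonormal basis of the range of $X$, every tangent matrix $Z=\PP_XZ$ can be written as
\begin{equation}\label{Eq:tangent}
Z=U\Delta^\dagger+\Delta U^\dagger,\qquad \Delta=(\I-\tfrac12\Pi_X)ZU,\qquad 2\|\Delta\|_F^2\le\|Z\|_F^2.
\end{equation}

Let $Y,Y'$ be Hermitian, and let $\varphi$ be $\ell$-Lipschitz on the union of their spectra. Taking matrix elements between the two eigenbases gives
\begin{equation}\label{Eq:Lip}
\|\varphi(Y)-\varphi(Y')\|_F\le\ell\min\Big\{\|Y-Y'\|_F,\ \|(Y-Y')\Pi_{\varphi(Y)}\|_F+\|(Y-Y')\Pi_{\varphi(Y')}\|_F\Big\}.
\end{equation}
Hence $\Pi_X$ and $X^{1/2}$ are $2$-Lipschitz in $X$ when the nonzero eigenvalues are at least $1/2$. By Hermitian dilation, so is the polar factor $A(A^\dagger A)^{-1/2}$ when the singular values of $A$ are at least $1/2$.

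\subsection{The sensing map of an arbitrary list}
As in \cite{Hsu}, put $(\A X)_S=\sqrt{d/m}\,\Tr(SX)$ for $S\in\Omega$, and $\A^\dagger v=\sqrt{d/m}\sum_Sv_SS$. Write $\M=\A^\dagger\A$ and $\E X=\M X-X$. Both maps have norm at most $d^2$ with respect to $\|\cdot\|_F$. For a matrix $U$ with $d$ rows define the seminorm
\[
\|U\|_\Omega=\sup_{\|\Delta\|_F=1}\|\A(U\Delta^\dagger)\|_2=\sup_{\|\Delta\|_F=1}\|\A(\Delta U^\dagger)\|_2 .
\]
From the definition and duality,
\begin{equation}\label{Eq:semi}
\|UB\|_\Omega\le\|U\|_\Omega\|B\|,\qquad \|U\|_\Omega\le d\|U\|,\qquad \|(\A^\dagger v)U\|_F\le\|U\|_\Omega\|v\|_2 .
\end{equation}

Modulo phases, the $2d^2$ symmetries form an abelian group, and $g^2=\pm\I$. We let $gU$ denote the action of $g$ on each column of $U$. Then $\|gU\|_\Omega=\|U\|_\Omega$, and $\M(X^g)=(\M X)^g$ for Hermitian $X$. Equip functions on the $d^2$ Pauli matrices with the inner product $d^{-2}\sum_S$. The $\chi_g$ with $g$ unitary form an orthonormal basis, and so do those with $g$ antiunitary. Inner products between the two bases equal $\pm1/d$, because they factor over the qubits and equal $\pm1/2$ on one qubit.

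\subsection{Sampling coefficients with noise}\label{S:noise}
The state is $\rho=\Psi\Sigma\Psi^\dagger$. Here $\Sigma$ is a fixed diagonal matrix with entries $\sigma_1\ge\dots\ge\sigma_r>0$, $\kappa=\sigma_1/\sigma_r$, and $\Psi\in\mathbb C^{d\times r}$ is a Haar random isometry. Each $S\in\Omega$ is measured on $l$ copies. To each outcome $\pm1$ we add an independent uniform number from $[-1,1]$. This classical dithering keeps the mean and adds $1/3$ to the variance. Let $y_S$ be $\sqrt{d/m}$ times the average of the $l$ results, and put
\[
y=\A\rho+z,\qquad \lambda=20d\sqrt{\log d/(ml)} .
\]
Exact data means $z=0$ and $\lambda=0$.

We generate the whole experiment from one Gaussian vector $\omega=(G,\zeta)\in\mathbb C^{d\times r}\times\mathbb R^{m\times l}$, whose real coordinates are independent $N(0,\frac1{2d})$. Its Euclidean norm is $|\omega|$. Let $\Psi$ be the polar factor of $G$. With $e=\Tr S\rho$ and $u=\operatorname{erf}(\sqrt d\,\zeta_{Sj})$, let the $j$-th result for $S$ be
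\[
\phi(e,u)=\frac{2(u+e)}{1+e\operatorname{sgn}(u+e)} .
\]
Since $u$ is uniform on $[-1,1]$, this is uniform on $[0,2]$ with probability $(1+e)/2$ and uniform on $[-2,0]$ otherwise, as required.

The Pauli group, including the phases $\pm1,\pm i$, acts orthogonally by $P\omega=(PG,(\chi_P(S)\zeta_{Sj}))$. An event is \emph{invariant} if this action preserves it. A matrix function is \emph{covariant} if $X(P\omega)=PX(\omega)P^\dagger$. Since $\phi(-e,-u)=-\phi(e,u)$, both $\rho$ and $\A^\dagger y$ are covariant. A prime will mark a quantity belonging to a second sample point $\omega'$.

\begin{lemma}\label{Lem:noise}
If $r\le cd$, there is an invariant event of probability at least $1-d^{-3}$ on which $\|\A^\dagger z\|\le\lambda$, and any two points of which satisfy
\[
\|\Psi-\Psi'\|_F\le2|\omega-\omega'|,\qquad \|z-z'\|_2\le5\|\A(\rho-\rho')\|_2+\lambda|\omega-\omega'| .
\]
\end{lemma}
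The proof is in Appendix~\ref{App:noise}.

\section{Riemannian gradient descent on an arbitrary list}\label{S:main}
Following \cite{Hsu}, we minimize $f(X)=\frac12\|y-\A X\|_2^2$ over Hermitian matrices of rank at most $r$, with no constraint on trace or sign. The map $\HH_r$ keeps the $r$ eigenvalues of largest modulus. We use the unit step in place of the line search of \cite{Hsu}.

\begin{algorithm}[H]
\caption{RGD with unit step}\label{alg}
\begin{algorithmic}
\STATE Input: $\Omega$, $y$ and $r$. Set $X_0=\HH_r(\A^\dagger y)$.
\FOR{$k=0,1,\ldots$}
\STATE $W_k=X_k+\PP_{X_k}\A^\dagger(y-\A X_k)$ and $X_{k+1}=\Phi(X_k):=\HH_r(W_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A matrix $X$ of rank $r$ is a fixed point exactly when $R=\A^\dagger(y-\A X)$ satisfies $R\Pi_X=0$. The derivative of $\Phi$ there acts on tangent matrices by
\begin{equation}\label{Eq:J}
\mathcal JZ=-\PP_X\E Z+X^+ZR+RZX^+ ,
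\end{equation}
where $X^+$ is the pseudoinverse. This is the identity minus the Riemannian Hessian of $f$ \cite{Van}, and it is self-adjoint. We call its spectral radius $\|\mathcal J\|$ the \emph{contracting factor} at $X$. If it is below one, then $X$ attracts a neighborhood and is a strict local minimum of $f$ on the matrices of rank $r$. If it is above one, then $X$ is unstable.

\subsection{The main theorems}
There are absolute constants $c_0,C_1>0$ for which the two theorems below hold. In both, $0<\eta\le1/2$, and $\Omega$ is any set of $m$ non-identity Pauli observables, with
\begin{equation}\label{Eq:m}
m\ge(\kappa/\eta)^{C_1}\,rd\log^4d,\qquad \delta:=c_0\eta/\kappa .
\end{equation}

\begin{theorem}\label{Thm:conv}
(convergence) Suppose that $\kappa\beta\le1-2\eta$ and $\lambda\le\delta^2\sigma_r$, and put $\gamma=\beta+\eta$. With probability at least $1-1/d$, all iterates of Algorithm~\ref{alg} are positive semidefinite of rank $r$, $\|X_0-\rho\|\le\delta\sigma_r$, and
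\begin{equation}\label{Eq:main}
\|X_k-\rho\|_F\le\gamma^k\|X_0-\rho\|_F+\frac{2\sqrt r\lambda}{1-\gamma}\qquad(k\ge0).
\end{equation}
For exact data, the contracting factor at $\rho$ lies in $[\beta-\eta,\beta+\eta]$.
\end{theorem}

For a symmetry $g$ with $b_g\ne0$, define
\begin{equation}\label{Eq:betag}
\beta_g=\max_{h\ne\I,\ \varepsilon}\Big|\frac{b_{gh}}{b_g}-(1+\varepsilon)b_h\Big| .
\end{equation}
Here $\varepsilon$ takes both values $\pm1$ when $h$ is unitary, and it is the sign in $h^2=\varepsilon\I$ when $h$ is antiunitary. Note that $\beta_\I=\beta$.

\begin{theorem}\label{Thm:ghost}
(ghosts) Let $r=1$, let the data be exact, and let $|b_g|\ge\eta$. Let $\mathcal B$ be the set of Hermitian $X$ of rank one with $\|X-b_g\rho^g\|_F\le\delta|b_g|$. With probability at least $1-1/d$:
\begin{enumerate}
\item[(a)] If $\beta_g\le1-2\eta$, then $\mathcal B$ contains an attracting fixed point of RGD. Its contracting factor lies in $[\beta_g-\eta,\beta_g+\eta]$.
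\item[(b)] If $\beta_g\ge1+2\eta$, then every fixed point in $\mathcal B$ is unstable.
\end{enumerate}
\end{theorem}

\begin{remark}\label{Rem:half}
Suppose that $g\ne\I$ and $\beta_g<1$. The choice $h=g$, $\varepsilon=-1$ would give the value $1/|b_g|\ge1$ in \eqref{Eq:betag}. So $g$ is antiunitary with $g^2=\I$, and $|1/b_g-2b_g|<1$ forces $|b_g|>1/2$. Unitary $h$ show that $g$ is the only antiunitary symmetry of largest $|b_g|$. Thus at most one ghost satisfies (a), and none does when $\beta\le1/2$.
\end{remark}

\begin{remark}
For bounded $\kappa/\eta$, condition \eqref{Eq:m} is within a factor $O(\log^4d)$ of the number of parameters. A small trace norm error $\epsilon$ then costs $ml=O(r^2d^2\log d/\epsilon^2)$ copies, the same order as for random lists in \cite{Flammia,Hsu}.
\end{remark}

\begin{remark}
The list can be chosen for speed. For $D\subset\mathbb F_2^n\setminus\{0\}$, take the $m=d|D|$ Pauli observables whose pattern of bit flips lies in $D$. Summing first over the phase flips gives
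\[
\beta=\max\Big\{\frac1{|D|},\ \max_{u\ne0}\frac1{|D|}\Big|\sum_{a\in D}(-1)^{u\cdot a}\Big|\Big\},
\]
which is $O(\sqrt{n/|D|})$ for most $D$. The matrix $\A^\dagger(y-\A X)$ is supported on the $m$ entries $(x,x+a)$. For bounded $\kappa$, an iteration therefore takes $O(mr)=O(r^2d\log^4d)$ operations, compared with $O(rd^2)$ in \cite{Hsu}.
\end{remark}

\subsection{Three lemmas}\label{S:lemmas}
The algorithm is homogeneous, so from now on we rescale $\rho,y,\lambda$ to make $\sigma_r=1$. Put
\[
\tau=(rd/m)^{1/4},\qquad \xi=\delta^9 .
\]
We take $c_0$ small and then $C_1$ large. By \eqref{Eq:m} we may assume $\tau\log d\le\delta^{14}$. Since $m\le d^2$, also $r/d\le\delta^{56}$. Let $\Lambda$ consist of the symmetries $h$ with $|b_h|>\tau$ or $|b_{gh}|>\tau$, where $g$ is the symmetry of Theorem~\ref{Thm:ghost}, and $g=\I$ for Theorem~\ref{Thm:conv}. Put $\Lambda^*=\Lambda\setminus\{\I\}$.

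A \emph{frame} is a function $F$ from an invariant event to $\mathbb C^{d\times s}$, with $s\le2r$, such that
\[
F(P\omega)=PF(\omega),\qquad \|F\|\le\delta^{-2},\qquad \|F-F'\|_F\le\delta^{-2}|\omega-\omega'| .
\]
The next lemma replaces the RIP. It is proved in Appendix~\ref{App:frame}.

\begin{lemma}\label{Lem:frame}
Let $F$ be a frame, let $J$ be a fixed Hermitian matrix with $\|J\|\le1$, and put $Y=FJF^\dagger$. Outside an invariant event of probability at most $d^{-10}$:
\begin{enumerate}
\item[(i)] the block matrix $[\,1_{h\ne h'}(hF)^\dagger(h'F)\,]_{h,h'\in\Lambda}$ has norm at most $\xi$;
\item[(ii)] $\|\M Y-\sum_{h\in\Lambda}b_hY^h\|\le\xi$;
\item[(iii)] for every $\Delta$, the matrix $Z=F\Delta^\dagger+\Delta F^\dagger$ satisfies
\[
\Big|\langle Z,\E Z\rangle-2\sum_{h\in\Lambda^*}b_h\re\Tr\big[\Delta^\dagger(hF)(h\Delta)^\dagger F\big]\Big|\le\xi\|\Delta\|_F^2 ;
\]
\item[(iv)] $\|\E Y\|\le\beta\|Y\|+\delta^2$, $\ \|(\E Y)F\|\le\delta^2$ and $\|F\|_\Omega\le2\|F\|+\delta^2$;
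\item[(v)] if $F^\dagger F=\I$, then $\big|\,\|\PP_{FF^\dagger}\E\PP_{FF^\dagger}\|-\beta\,\big|\le\delta^2$.
\end{enumerate}
\end{lemma}

Apply this to the frames $\Psi$ and $\Psi\Sigma^{1/2}$, with $J=\I$, on the event of Lemma~\ref{Lem:noise}. We obtain an invariant event $E_0$, of probability at least $1-2d^{-3}$, on which
\begin{equation}\label{Eq:E0}
\|\Psi\|_\Omega\le3,\quad \|\E\rho\|\le\kappa\beta+\delta^2,\quad \|(\E\rho)\Psi\|\le\delta^2,\quad \big|\|\PP_\rho\E\PP_\rho\|-\beta\big|\le\delta^2 .
\end{equation}
Since $\rho-\rho'=(\Psi-\Psi')\Sigma\Psi^\dagger+\Psi'\Sigma(\Psi-\Psi')^\dagger$, any two points of $E_0$ satisfy
\begin{equation}\label{Eq:E0Lip}
\|\rho-\rho'\|_F+\|\A(\rho-\rho')\|_2+\|z-z'\|_2\le C\kappa|\omega-\omega'| .
\end{equation}

\begin{definition}
A Hermitian $X$ of rank $r$ is \emph{regular} at $\omega\in E_0$ if
\[
\|X-\rho\|\le\delta,\quad \|\Pi_X-\Pi_\rho\|_\Omega\le11\delta,\quad \|\E(X-\rho)\|\le2\delta,\quad \|\E(X-\rho)\Psi\|\le\delta^2 .
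\]
It is \emph{weakly regular} if these hold with the right-hand sides doubled.
\end{definition}

For $X$ of rank $r$, the identity $(\I-\Pi_X)\Psi=(\I-\Pi_X)(\rho-X)\Psi\Sigma^{-1}$ gives $\|\Pi_X-\Pi_\rho\|\le\|X-\rho\|$. By \eqref{Eq:P1}, \eqref{Eq:semi} and \eqref{Eq:E0}, a weakly regular $X$ has $\|\Pi_X\|_\Omega\le4$ and $\|\PP_X\A^\dagger\|\le6$. The crude bounds $\|\E\|\le d^2$ and $\|U\|_\Omega\le d\|U\|$ show that
\begin{equation}\label{Eq:slack}
\text{a matrix of rank $r$ within Frobenius distance $d^{-3}$ of a regular one is weakly regular.}
\end{equation}

Call a function $X$ on an invariant event $E\subset E_0$ \emph{admissible} if it is covariant and $\delta^{-1}$-Lipschitz, and its values are Hermitian of rank $r$ with $\|X-\rho\|\le\delta$.

\begin{lemma}\label{Lem:reg}
An admissible function is regular outside an invariant event of probability at most $2d^{-10}$.
\end{lemma}
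\begin{proof}
The singular values of $\Pi_X\Psi$ lie in $[1-\delta,1]$. Its polar factor $U$ is therefore $C\delta^{-1}$-Lipschitz, with $UU^\dagger=\Pi_X$ and $\|U-\Psi\|\le2\delta$. Since $\kappa\le c_0/\delta$, both $U-\Psi$ and $F=(X^{1/2}U,\ \Psi\Sigma^{1/2})$ are frames.

For the first, Lemma~\ref{Lem:frame}(iv) gives $\|U-\Psi\|_\Omega\le5\delta$. As $\Pi_X-\Pi_\rho=(U-\Psi)U^\dagger+\Psi(U-\Psi)^\dagger$, we get $\|\Pi_X-\Pi_\rho\|_\Omega\le11\delta$. For the second take $J=\operatorname{diag}(\I,-\I)$. Then $FJF^\dagger=X-\rho$, and (iv) gives the last two conditions.
\end{proof}

The last lemma is deterministic. Let $X,X'$ be weakly regular at $\omega,\omega'\in E_0$, and put $D=X-X'$. We write
\[
A\approx B\quad\text{if}\quad \|A-B\|_F\le C\delta\|D\|_F+C\kappa|\omega-\omega'| .
\]

\begin{lemma}\label{Lem:step}
The noiseless intermediate matrix $V=X+\PP_X\M(\rho-X)$ satisfies
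\[
\|V-\rho\|\le24\delta^2,\qquad V-V'\approx-\PP_{\rho'}\E\PP_{\rho'}D,\qquad D\approx\PP_{\rho'}D .
\]
\end{lemma}
\begin{proof}
Write $\Pi,\Pi'$ for $\Pi_X,\Pi_{X'}$. We have
\[
V-\rho=-(\I-\Pi)(\rho-X)\rho^+(\rho-X)(\I-\Pi)+\PP_X\E(\rho-X).
\]
The first term has norm at most $4\delta^2$. By \eqref{Eq:P1}, the second has norm at most $2(2\delta^2+4\delta\cdot2\delta)$.

Next put $N=D-\PP_{X'}D=(\I-\Pi')X(\I-\Pi')$. Then
\begin{equation}\label{Eq:VV}
V-V'=-\PP_{X'}\E\PP_{X'}D+(N-\PP_{X'}\M N)+(\PP_X-\PP_{X'})\M(\rho-X)+\PP_{X'}\M(\rho-\rho').
\end{equation}
The fourth term is $\approx0$ by \eqref{Eq:E0Lip}. The third is $\approx0$ by \eqref{Eq:P2}, because $\|\M(\rho-X)\|\le6\delta$ and $\|\Pi-\Pi'\|_F\le2\|D\|_F$.

For the second, let $T=(\I-\Pi')X$. It satisfies $\|T\|_F\le\|D\|_F$ and $\|T\|+\|T\|_\Omega\le C\kappa$, and
\[
N=\big[(\Pi-\Pi_\rho)-(\Pi'-\Pi_{\rho'})\big]T^\dagger+(\Pi_\rho-\Pi_{\rho'})T^\dagger .
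\]
The square bracket is $O(\delta)$ in both $\|\cdot\|$ and $\|\cdot\|_\Omega$, and we pair it with $\|T\|_F$. In the other product we pair $\|T\|$ and $\|T\|_\Omega$ with $\|\Pi_\rho-\Pi_{\rho'}\|_F\le4|\omega-\omega'|$. This gives
\[
\|N\|_F+\|\A N\|_2\le C\delta\|D\|_F+C\kappa|\omega-\omega'|,
\]
so the second term of \eqref{Eq:VV} is $\approx0$ and $D\approx\PP_{X'}D$.

Finally, \eqref{Eq:P2} shows that $\PP_{X'}-\PP_{\rho'}$ and $\A(\PP_{X'}-\PP_{\rho'})$ have norm $O(\delta)$. Since $\PP\E\PP=(\A\PP)^\dagger(\A\PP)-\PP$, we may replace $\PP_{X'}$ by $\PP_{\rho'}$.
\end{proof}

\subsection{The Proof of Theorem \ref{Thm:conv}}
\begin{proof}
There are three steps.
\begin{itemize}
\item We move slowly from $\rho$ to $\A^\dagger y$ to show that $X_0$ is admissible.
\item We show that one iteration preserves admissibility.
\item We conclude that every iterate is weakly regular, and sum the errors.
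\end{itemize}

{\it The initial point}: Let $\Xi=\A^\dagger y-\rho=\E\rho+\A^\dagger z$. By \eqref{Eq:E0}, $\|\Xi\|\le1-2\eta+2\delta^2$ and $\|\Xi\Psi\|\le2\delta^2$. For $\theta\in[0,1]$ put $Y_\theta=\rho+\theta\Xi$ and $X^\theta=\HH_r(Y_\theta)$, with range projection $\Pi_\theta$.

The matrix $Y_\theta$ is within $4\delta^2$ of $\rho+\theta(\I-\Pi_\rho)\Xi(\I-\Pi_\rho)$. So $r$ of its eigenvalues are at least $1-\eta/2$, and the others have modulus at most $1-3\eta/2$. Thus \eqref{Eq:Lip} applies to $\HH_r$ with $\ell=1/\eta$. Let $a=\|(\I-\Pi_\theta)\Psi\|=\|\Pi_\theta-\Pi_\rho\|$. From $\Psi\Sigma=Y_\theta\Psi-\theta\Xi\Psi$ we get $a\le(1-\eta)a+2\delta^2$. Therefore
\[
\|X^\theta-\rho\|=\|(\Pi_\theta-\Pi_\rho)Y_\theta+\theta\Pi_\rho\Xi\|\le4\kappa\delta^2/\eta+2\delta^2\le\delta .
\]

Increase $\theta$ from $0$ to $1$ in steps of $d^{-4}$. At $\theta=0$ the matrix $\rho$ is regular. Each step moves $X^\theta$ by at most $\eta^{-1}d^{-4}\|\Xi\|_F\le d^{-3}$. By \eqref{Eq:slack}, the new matrix is weakly regular on the event where the previous one is regular. On that event, the second bound in \eqref{Eq:Lip}, with \eqref{Eq:semi} and \eqref{Eq:E0Lip}, gives
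\[
\|X^\theta(\omega)-X^\theta(\omega')\|_F\le C\eta^{-1}\big(\|\rho-\rho'\|_F+\|y-y'\|_2\big)\le\delta^{-1}|\omega-\omega'| .
\]
So the new matrix is admissible, and Lemma~\ref{Lem:reg} makes it regular on a slightly smaller event. After $d^4$ steps, $X_0$ is admissible and regular.

{\it One iteration}: Let $X,X'$ be weakly regular. Then $W=V+\PP_X\A^\dagger z$ is within $26\delta^2$ of $\rho$. Hence $\Phi(X)$ has rank $r$ and $\|\Phi(X)-\rho\|\le52\delta^2\le\delta$. Moreover,
\begin{equation}\label{Eq:WW}
W-W'=V-V'+\PP_X\A^\dagger(z-z')+(\PP_X-\PP_{X'})\A^\dagger z' .
\end{equation}
The last two terms are $\approx0$, by \eqref{Eq:E0Lip}, \eqref{Eq:P2} and $\lambda\le\delta^2$. By \eqref{Eq:Lip}, $\HH_r$ is $(1+C\delta)$-Lipschitz on matrices within spectral distance $O(\delta)$ of $\rho$ or $\rho'$. Lemma~\ref{Lem:step} and \eqref{Eq:E0} now give
\begin{equation}\label{Eq:two}
\|\Phi(X)-\Phi'(X')\|_F\le\gamma\|X-X'\|_F+C\kappa|\omega-\omega'| .
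\end{equation}
Since $\gamma\le1-\eta$ and $c_0$ is small, $\gamma\delta^{-1}+C\kappa\le\delta^{-1}$. So if $X_k$ is admissible and regular on an invariant event, then $X_{k+1}$ is admissible there.

{\it All iterations}: We apply Lemma~\ref{Lem:reg} another $d$ times. Then $X_0,\dots,X_d$ are all regular, except with probability $2d^{-3}+2(d^4+d)d^{-10}\le1/d$. While the iterates are weakly regular, \eqref{Eq:two} with $\omega'=\omega$ gives $\|X_{k+1}-X_k\|_F\le\gamma^k\sqrt d$. By induction and \eqref{Eq:slack}, all later iterates stay within $\gamma^d\sqrt d/\eta\le d^{-4}$ of $X_d$ and are weakly regular. In particular, they are positive semidefinite.

Now use Lemma~\ref{Lem:step} with $\omega'=\omega$ and $X'=V'=\rho$. Since $\|\PP_X\A^\dagger z\|_F\le\sqrt{2r}\lambda$, we get
\[
\|X_{k+1}-\rho\|_F\le\gamma\|X_k-\rho\|_F+2\sqrt r\lambda,
\]
which sums to \eqref{Eq:main}. For exact data, $R=0$ at $\rho$, and the last claim follows from \eqref{Eq:J} and \eqref{Eq:E0}.
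\end{proof}

\subsection{The Proof of Theorem \ref{Thm:ghost}}
\begin{proof}
Write $\rho=\psi\psi^\dagger$. The substitution $X\mapsto X^g/b_g$ sends the ghost to $\rho$ and $\mathcal B$ to the ball of radius $\delta$ around $\rho$. It turns RGD into RGD with the data $\A\rho+\tilde z$, where $\tilde z=\A(\rho^g/b_g-\rho)$. We work in these coordinates.

{\it The quadratic form}: Let $B=\A^\dagger\tilde z$. Since $g\Lambda=\Lambda$, Lemma~\ref{Lem:frame}(ii) gives
\[
B=\sum_{h\in\Lambda^*}\Big(\frac{b_{gh}}{b_g}-b_h\Big)(h\psi)(h\psi)^\dagger+O(\xi/\eta)
\]
in spectral norm, because the coefficient at $h=\I$ vanishes. By (i), $\|B\|\le C/|b_g|$ and $\|B\psi\|\le\delta^3$.

For a vector $\Delta$ put $Z=\psi\Delta^\dagger+\Delta\psi^\dagger$, $a_h=\Delta^\dagger(h\psi)$ and $q(\Delta)=2\Delta^\dagger B\Delta-\langle Z,\E Z\rangle$. The number $(h\Delta)^\dagger\psi$ equals $a_h$ if $h$ is unitary. It equals $\varepsilon\bar a_h$ if $h$ is antiunitary with $h^2=\varepsilon\I$. So (iii) gives
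\begin{equation}\label{Eq:q}
q(\Delta)=2\sum_{h\in\Lambda^*}\Big[\Big(\frac{b_{gh}}{b_g}-b_h\Big)|a_h|^2-b_hs_h\Big]+O(\delta^3)\|\Delta\|^2,
\end{equation}
where $s_h=(\re a_h)^2-(\operatorname{Im}a_h)^2$ in the first case and $s_h=\varepsilon|a_h|^2$ in the second. The coefficients of $(\re a_h)^2$ and $(\operatorname{Im}a_h)^2$ in the bracket are exactly the numbers in \eqref{Eq:betag}. Using (i) and $\beta_g\le3/\eta$, we obtain
\begin{equation}\label{Eq:qup}
|q(\Delta)|\le2(\beta_g+\delta^2)\|\Delta\|^2 .
\end{equation}

{\it The lower bound}: We may assume $\beta_g>\eta$. The maximum in \eqref{Eq:betag} is then attained at some $h\in\Lambda^*$, since otherwise $\beta_g\le3\tau/\eta$. By \eqref{Eq:q} and (i), one of $\Delta=h\psi$ and $\Delta=ih\psi$ has $|q(\Delta)|\ge2(\beta_g-\delta^2)$.

Let $X=xx^\dagger$ be any fixed point in the ball, with the phase of $x$ chosen so that $\|x-\psi\|\le C\delta$. Its residual is $R=B+\M(\rho-X)$, and $Rx=0$. For $Z_x=x\Delta^\dagger+\Delta x^\dagger$, Eq.~\eqref{Eq:J} gives
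\[
\langle Z_x,\mathcal JZ_x\rangle=2\Delta^\dagger B\Delta+2\langle\M(\Delta\Delta^\dagger),\rho-X\rangle-\langle Z_x,\E Z_x\rangle=q(\Delta)+O(\delta).
\]
The last step uses only $\|\Delta\|_\Omega\le3$ and $\|\M(\Delta\Delta^\dagger)\|=\|\M\rho\|\le3$, so $X$ need not be regular. Since $\|Z_x\|_F^2=2+O(\delta)$, we get $\|\mathcal J\|\ge(1-C\delta)\beta_g-C\delta$. This proves (b) and the lower bound in (a).

{\it Existence}: Let $\beta_g\le1-2\eta$ and $\gamma=\beta_g+\eta$. By Remark~\ref{Rem:half}, $|b_g|>1/2$. Hence $\|B\|\le C$ and $\|\tilde z-\tilde z'\|_2\le C|\omega-\omega'|$. Take weakly regular $X=\sigma\Pi$ and $X'=\sigma'\Pi'$. Then $\|W-\rho\|\le C\delta$, and \eqref{Eq:WW} holds with $\tilde z$ in place of $z$. Only its last term needs a new estimate.

We have $\|B'\Pi'\|\le C\delta$, $\|B'\Pi\|\le C\delta+C|\omega-\omega'|$ and $\|D\|_F\le3$. Also $D=\sigma(\Pi-\Pi')+(\sigma-\sigma')\Pi'$, with $|\sigma-1|\le2\delta$ and $|\sigma-\sigma'|\le\|D\|_F$. So \eqref{Eq:P2} gives
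\[
(\PP_X-\PP_{X'})B'\approx B'(\Pi-\Pi')+(\Pi-\Pi')B'\approx B'D+DB' .
\]
Put $Z=\PP_{\rho'}D$. Lemma~\ref{Lem:step} and $\|B'\psi'\|\le\delta^3$ yield
\[
W-W'\approx\PP_{\rho'}(B'Z+ZB'-\E Z).
\]
The right side is a self-adjoint map of the tangent space at $\rho'$, applied to $Z$. In the representation \eqref{Eq:tangent}, its quadratic form is $q'(\Delta)+O(\delta^3)\|\Delta\|^2$. By \eqref{Eq:qup} its norm is at most $\beta_g+2\delta^2$. Thus \eqref{Eq:two} holds with the present $\gamma$.

Start the iteration at $\rho$, which is admissible. We have $\|\Phi(\rho)-\rho\|_F\le2\|\PP_\rho B\|_F\le\delta^2$. By \eqref{Eq:two}, a weakly regular $X$ in the ball satisfies $\|\Phi(X)-\rho\|_F\le\gamma\delta+\delta^2\le\delta$. The induction in the proof of Theorem~\ref{Thm:conv} therefore applies unchanged. With probability at least $1-1/d$, the iterates converge to a fixed point in the ball, within $d^{-4}$ of a regular matrix. By \eqref{Eq:slack}, the bound \eqref{Eq:two} holds in a neighborhood of this point, so its contracting factor is at most $\gamma$.
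\end{proof}

\section{Example: few-body observables}\label{S:example}
The weight $|S|$ of a Pauli observable is the number of qubits on which it acts nontrivially. Time reversal is the symmetry $\Theta=\sigma_y^{\otimes n}\mathsf K$. It satisfies $\chi_\Theta(S)=(-1)^{|S|}$ and $\Theta^2=(-1)^n\I$. Let $\alpha_*\approx0.1893$ solve $H(\alpha)+\alpha\log_23=1$, where $H$ is the binary entropy. This is the counting bound of \cite{LW}.

\begin{corollary}
Let $\Omega=\{S:1\le|S|\le w\}$, where $w/n\to\alpha\in(\alpha_*,3/4)$, and put $b=\frac{3-4\alpha}{3-2\alpha}$. For a Haar random pure state and exact data, the following hold with probability tending to one.
\begin{enumerate}
\item Algorithm~\ref{alg} converges to $\rho$, and its contracting factor is $b+o(1)$.
\item If $n$ is even and $\alpha<1/2$, RGD also has an attracting fixed point within $o(1)$ of $(-1)^wb\,\rho^\Theta$.
\item If $n$ is odd or $\alpha>1/2$, all fixed points within a distance $c(\alpha)>0$ of that matrix are unstable.
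\end{enumerate}
\end{corollary}
\begin{proof}
Since $m=2^{n(H(\alpha)+\alpha\log_23+o(1))}$, condition \eqref{Eq:m} holds for large $n$ and every $\eta\ge1/n$.

Let $S$ be uniform in $\Omega$. The number of observables of weight $j-1$ is $\frac{j}{3(n-j+1)}$ times the number of weight $j$. So $w-|S|$ converges in total variation to a geometric variable with ratio $p=\frac{\alpha}{3(1-\alpha)}<1$, and $\mathbb E(-1)^{w-|S|}\to\frac{1-p}{1+p}=b$.

Given the support of $S$, the mean of $\chi_Q(S)$ is $(-1/3)^j$, where $j$ is the size of the overlap of the supports of $S$ and $Q$. Condition on $|S|=w-O(1)$. For bounded $|Q|$ the mean of $(-1/3)^j$ tends to $a^{|Q|}$, where $a=1-4\alpha/3<b$. For any fixed $j_0$ and $|Q|\ge j_0$, its modulus is at most $\mathbb E\,3^{-j}\le(1-2\alpha/3)^{j_0}+o(1)$. Hence, uniformly in $Q$,
\[
b_Q=a^{|Q|}+o(1),\qquad b_{\Theta Q}=(-1)^wb\,a^{|Q|}+o(1).
\]
In particular $\beta\to b$, and the first claim is Theorem~\ref{Thm:conv} with $\eta=1/n$.

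Now take $g=\Theta$ in \eqref{Eq:betag}. Up to $o(1)$, a unitary $h=Q\neq\I$ contributes $a^{|Q|}$. An antiunitary $h=\Theta Q$ has $\varepsilon=(-1)^{n+|Q|}$ and contributes $a^{|Q|}\,|1/b-(1+\varepsilon)b|$. For odd $n$, the choice $Q=\I$ gives $1/b>1$. For even $n$,
\[
\beta_\Theta\to\max\{a/b,\ |1/b-2b|\}.
\]
This is below one if $b>1/2$, that is $\alpha<1/2$, and above one if $\alpha>1/2$. Apply Theorem~\ref{Thm:ghost}, with $\eta=1/n$ for the second claim and a small constant $\eta$ for the third.
\end{proof}

For even $w$ the false attractor is positive semidefinite, so restoring the positivity constraint does not remove it. By Lemma~\ref{Lem:frame}(i), its overlap with the true state tends to zero. This suggests a mechanism for the traps seen in \cite{Kajisa}, where $n=4$, $w=2$ and $b_\Theta=7/11>1/2$. Our estimates do not reach systems that small.

\section{Conclusion}\label{S:conclusion}
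For a typical state, the biases of a long enough list of Pauli observables determine the contracting factor of RGD and, for pure states, the stability of each ghost. Few-body lists have a false attractor at the time-reversed state, with a transition at half of the qubits, and the spectral initial point avoids it.

Some restriction on the state is necessary, since few-body data cannot distinguish the two GHZ states $(|0\rangle^{\otimes n}\pm|1\rangle^{\otimes n})/\sqrt2$. We have not treated the exact line search, mixed states with $\kappa\beta\ge1$, or fixed points far from $\rho$ and all its ghosts. The exponent $C_1$ has not been optimized.

\appendix
\section{Appendix}
\subsection{The proof of Lemma \ref{Lem:noise}}\label{App:noise}
\begin{proof}
Take the event on which the singular values of $G$ are at least $1/2$, $|\Tr S\rho|\le1/2$ for all $S\in\Omega$, and $\|\A^\dagger z\|\le\lambda$. It is invariant. The first two conditions fail with probability at most $Cd^3e^{-cd}$, by the standard bound for Gaussian matrices and by L\'evy's lemma for each column of $\Psi$.

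Given $\rho$, the matrix $\A^\dagger z$ is a sum of $ml$ independent centered Hermitian matrices of norm at most $3d/(ml)$. The matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp12} bounds the probability that its norm exceeds $\lambda$ by $2d\exp(-ml\lambda^2/(72d^2))\le2d^{-4}$.

The bound on $\Psi-\Psi'$ is the Lipschitz property of the polar factor. On $|e|\le1/2$, $|u|\le1$, the function $\phi$ is continuous and both its partial derivatives are bounded by $4$. Also, $u$ is $2\sqrt{d/\pi}$-Lipschitz in $\zeta_{Sj}$. By Cauchy--Schwarz over the $l$ results,
\[
\|y-y'\|_2\le4\|\A(\rho-\rho')\|_2+\frac{8d}{\sqrt{\pi ml}}|\omega-\omega'| ,
\]
and the bound on $z-z'$ follows.
\end{proof}

\subsection{The proof of Lemma \ref{Lem:frame}}\label{App:frame}
Write $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$ with $p=20\log d$. We use two known inequalities.

\emph{Maurey--Pisier} \cite[Theorem 2.2]{Pisier}. Let $\omega,\tilde\omega$ be independent copies of a centered Gaussian vector. For an integrable, locally Lipschitz map $u$ into a finite dimensional normed space,
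\[
\|u(\omega)-\mathbb Eu\|_{L^p}\le\tfrac\pi2\|Du(\omega)\tilde\omega\|_{L^p}.
\]

\emph{Iterated Khintchine} \cite{HP,BLNH}. Let $\gamma_a,\tilde\gamma_b$ be independent standard real or complex Gaussians, and let $A_{ab}$ be matrices. Assume that all index sets have size at most $d^C$. Then $\|\sum\gamma_a\tilde\gamma_bA_{ab}\|_{L^p}$ is at most $Cp$ times the largest spectral norm of the four \emph{flattenings}. These are the matrices obtained from the array of coefficients by joining each of $a$ and $b$ to either the row index or the column index.

\begin{proof}
{\it Removing the large biases}: By Parseval, $\sum_hb_h^2=2d^2/m=2\tau^4d/r$. Hence $M:=|\Lambda|\le4\tau^2d/r$. Define
\[
\nu_S=\frac{d^2}m1_\Omega(S)-\sum_{h\in\Lambda}b_h\chi_h(S),\qquad \mathcal RY=\frac1d\sum_S\nu_S\Tr(SY)S,
\]
where $S$ runs over all Pauli matrices. Then $\M Y=\sum_{h\in\Lambda}b_hY^h+\mathcal RY$ for Hermitian $Y$. Put $\hat\nu(h)=d^{-2}\sum_S\nu_S\chi_h(S)$. The orthogonality relations for the $\chi_h$ give
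\begin{equation}\label{Eq:nu}
|\hat\nu(h)|\le\tau+\frac Md\le5\tau,\qquad |\nu_S|\le\frac{d^2}m+M\le\frac{5\tau^2d}r,\qquad \sum_S\nu_S^2\le\frac{9d^4}m=\frac{9\tau^4d^3}r .
\end{equation}

Consider five real-bilinear maps of a pair of $d\times s$ matrices:
\begin{align*}
B_1(F,\tilde F)&=[\,1_{h\ne h'}(hF)^\dagger(h'\tilde F)\,]_{h,h'\in\Lambda},&
B_2(F,\tilde F)&=\mathcal R(FJ\tilde F^\dagger),\\
B_3(F,\tilde F)&=\Big(\Delta\mapsto\sum_{h\in\Lambda^*}b_h(h\Delta)(h\tilde F)^\dagger F\Big),&
B_4(F,\tilde F)&=\frac1d\sum_S\nu_S\operatorname{vec}(SF)\operatorname{vec}(S\tilde F)^\dagger,
\end{align*}
and $B_5$, which is $B_4$ with the transpose in place of the adjoint. All are measured in operator norm. Claims (i) and (ii) concern $B_1(F,F)$ and $B_2(F,F)$. For (iii), expand
\begin{align*}
\langle Z,Z^h\rangle&=2\re\Tr[\Delta^\dagger(hF)(h\Delta)^\dagger F]+2\re\Tr[\Delta^\dagger(h\Delta)(hF)^\dagger F],\\
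\langle Z,\mathcal RZ\rangle&=\frac2d\sum_S\nu_S\big(|\langle\Delta,SF\rangle|^2+\re\langle\Delta,SF\rangle^2\big).
\end{align*}
So the left side of (iii) is at most $2\sum_{i=3}^5\|B_i(F,F)\|\,\|\Delta\|_F^2$. For (i)--(iii) it suffices to show that $\|B_i(F,F)\|\le\xi/6$ for all $i$.

{\it Gaussian arguments}: Let $G,\tilde G\in\mathbb C^{d\times s}$ have independent complex Gaussian entries of variance $1/d$. We claim that
\begin{equation}\label{Eq:chaos}
\|B_i(G,\tilde G)\|_{L^p}\le Cp\tau .
\end{equation}
Split $B_1$ into four parts and $B_3$ into two, according to which symmetries are unitary. Conjugating $G$, $\tilde G$ or $\Delta$ does not change the distribution of the norm of a part. So every part of $B_1,B_3$, and each of $B_4,B_5$, may be taken to have the entry $\sum_{u,v}t_{xyuv}G_{uj}\tilde G_{vk}$ in row $(x,j)$ and column $(y,k)$. Its four flattening norms are
\begin{equation}\label{Eq:flat}
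\frac{\sqrt s}d\|t\|_{x|yuv},\qquad \frac{\sqrt s}d\|t\|_{y|xuv},\qquad \frac sd\|t\|_{xu|yv},\qquad \frac1d\|t\|_{xv|yu},
\end{equation}
where the bar separates row indices from column indices.

Let $Q_h$ be the Pauli matrix in $h$. For $B_1$ the array is $t_{hh'uv}=1_{h\ne h'}(Q_hQ_{h'})_{uv}$, and for $B_3$ it is $t_{xyuv}=\sum_hb_h(Q_h)_{xy}(Q_h)_{vu}$. In both cases, orthogonality of the Pauli matrices shows that the first two flattenings of $t$ have orthogonal rows of length at most $\sqrt{Md}$. The other two have norm at most $M$. Indeed, they are $M\times M$ block matrices of contractions for $B_1$, and sums of at most $M$ contractions for $B_3$. Since $sM/d\le8\tau^2$, all of \eqref{Eq:flat} is $O(\tau)$.

The other three maps come from the array $T_{abce}=d^{-1}\sum_S\nu_SS_{ab}S_{ce}$. By \eqref{Eq:nu}, its flattenings with one index on a side have norm $(\sum\nu_S^2/d)^{1/2}\le3\tau^2d/\sqrt r$, and $\|T\|_{ab|ce}=\max|\nu_S|\le5\tau^2d/r$. The two crossed flattenings $ac|be$ and $ae|bc$ represent the maps $X\mapsto d^{-1}\sum\nu_SSX\bar S$ and $X\mapsto d^{-1}\sum\nu_SSXS$. Each Pauli matrix $Q$ is an eigenvector of these maps, with eigenvalues $d\hat\nu(Q\mathsf K)$ and $d\hat\nu(Q)$. So both have norm at most $5\tau d$.

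For $B_4$ and $B_5$ we have $t_{xyuv}=T_{xuvy}$ and $T_{xuyv}$. The factor $s$ in \eqref{Eq:flat} thus multiplies $\|T\|_{ab|ce}$, and all four numbers are $O(\tau)$. Finally, $B_2$ has the entries $\sum T_{xyvu}J_{jk}G_{uj}\overline{\tilde G_{vk}}$. Its flattening norms are $\|J\|_F/d$ times a one-index norm of $T$, or $\|J\|/d$ times a crossed norm. These are also $O(\tau)$, which proves \eqref{Eq:chaos}.

{\it From Gaussian matrices to frames}: Let $L=\delta^{-2}$. By Kirszbraun's theorem, $F$ has an $L$-Lipschitz extension $F_1$ to all $\omega$. The average of $P^{-1}F_1(P\omega)$ over the Pauli group is again an $L$-Lipschitz extension, and it satisfies $F(P\omega)=PF(\omega)$ everywhere. We use this extension. The elements $-\I$ and $i\I$, and irreducibility of the Pauli group, give
\[
\mathbb EF=0,\qquad \mathbb EF_{uj}F_{vk}=0,\qquad \mathbb EF_{uj}\bar F_{vk}=1_{u=v}\,\Gamma_{jk}/d
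\]
for some positive semidefinite $\Gamma$. The Gaussian Poincar\'e inequality, applied to one entry of $Fx$ for a unit vector $x$, gives $\|\Gamma\|\le L^2$. It follows that $B_1(F,F)$, $B_3(F,F)$ and $B_5(F,F)$ have mean zero, while
\[
\mathbb EB_2(F,F)=d^{-1}\nu_\I\Tr(J\Gamma^T)\,\I,\qquad \mathbb EB_4(F,F)=\hat\nu(\I)\,\I\otimes\Gamma .
\]
By \eqref{Eq:nu}, these have norm at most $CL^2\tau$.

Apply the Maurey--Pisier inequality to $B_i(F,F)$. Its derivative in the direction $\tilde\omega$ is $B_i(DF\tilde\omega,F)+B_i(F,DF\tilde\omega)$. Given $\omega$, the vector $DF\tilde\omega$ is Gaussian, with covariance at most that of $LG$ for an independent $G$ as above. By Jensen's inequality, replacing it by $LG$ can only increase the $L^p$ norm of each term. Given $G$, each term is linear in the centered function $F$, so we can repeat the argument. The result is
\[
\|B_i(F,F)-\mathbb EB_i(F,F)\|_{L^p}\le\frac{\pi^2}2L^2\|B_i(G,\tilde G)\|_{L^p}\le CL^2\tau\log d\le C\delta^{10}.
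\]
By Markov's inequality, $\|B_i(F,F)\|\le\xi/6$ for all $i$, except with probability $5e^{-p}\le d^{-10}$. This proves (i)--(iii). These statements are unchanged when $F$ is replaced by $PF$, so the event on which they fail is invariant.

{\it Proof of} (iv): Let $\mathbf F=[hF]_{h\in\Lambda}$, and let $\mathbf D$ be the block diagonal part of $\mathbf F^\dagger\mathbf F$. Then $\sum_{h\in\Lambda^*}b_hY^h=\mathbf F\mathbf J\mathbf F^\dagger$. Here $\mathbf J$ is block diagonal, with block $0$ at $h=\I$ and block $b_hJ$ or $b_h\bar J$ elsewhere. We have $\|\mathbf D^{1/2}\mathbf J\mathbf D^{1/2}\|\le\beta\|Y\|$, and (i) gives $\|(\mathbf F^\dagger\mathbf F)^{1/2}-\mathbf D^{1/2}\|\le\sqrt\xi$. With (ii),
\[
\|\E Y\|\le\beta\|Y\|+2L\sqrt\xi+2\xi\le\beta\|Y\|+\delta^2 .
\]
Also $\|\mathbf J\mathbf F^\dagger F\|\le\xi$ by (i), so $\|(\E Y)F\|\le3L\xi\le\delta^2$.

Since $h^2=\pm\I$, we have $\|(h\Delta)^\dagger F\|_F=\|\Delta^\dagger(hF)\|_F$. By (i), the squares of these numbers sum to at most $(\|F\|^2+\xi)\|\Delta\|_F^2$. Thus (iii) gives
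\begin{equation}\label{Eq:form}
|\langle Z,\E Z\rangle|\le(2\beta\|F\|^2+3\xi)\|\Delta\|_F^2 .
\end{equation}
Let $Z_1,Z_2$ be the matrices $Z$ for $\Delta$ and $i\Delta$. Then $F\Delta^\dagger=(Z_1+iZ_2)/2$, and
\[
\|\A(F\Delta^\dagger)\|_2^2=\|F\Delta^\dagger\|_F^2+\tfrac14\big(\langle Z_1,\E Z_1\rangle+\langle Z_2,\E Z_2\rangle\big)\le(2\|F\|^2+2\xi)\|\Delta\|_F^2 .
\]
This is the required bound on $\|F\|_\Omega$.

{\it Proof of} (v): The upper bound follows from \eqref{Eq:form} and \eqref{Eq:tangent}. For the lower bound we may assume $\beta>\tau$. Choose $h\in\Lambda^*$ with $|b_h|=\beta$, and take $\Delta=hF$ in (iii). The term of $h$ equals $\pm2\beta s$. By (i), the other terms add up to at most $2s\xi^2$ in modulus, and $\|Z\|_F^2\le2s(1+\xi^2)$. Hence $|\langle Z,\E Z\rangle|\ge(\beta-C\xi)\|Z\|_F^2$, which completes the proof.
\end{proof}

\end{document}
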